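# Linear Bandits under Arbitrary Deviation Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with $N$ arms whose mean rewards deviate from a linear function of $d$ known features. One perturbed arm is known to force linear regret, and the standard positive result charges the largest deviation, times $\sqrt d$, in every round. We determine the minimax regret, up to logarithmic factors, for every bound on the sorted magnitudes of the deviations. If the model does not underrate the best arm, then $k$ arbitrarily perturbed arms cost $\sqrt{d(k+1)T}$, and deviations bounded in any $\ell_p$ norm with $p<\infty$ cost sublinear regret. One algorithm, which knows nothing about the deviations, attains the optimal trade-off between regret on linear instances and regret under all these constraints. A combination of OFUL and UCB extends the rates to changing arm sets. Finally, for Gaussian features, $k$ perturbed arms cost $\sqrt{T\min\{N,\ d+k+d^2k^2/N^2\}}$. The last term has no counterpart in noiseless decoding, and it can make the features useless when only a vanishing fraction of the arms is perturbed.

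## 1 Introduction

A linear reward model reduces the regret of an $N$-armed bandit from $\sqrt{NT}$ to about $\sqrt{dT}$. Ghosh, Chowdhury and Gopalan (2017) asked how much of this gain survives when the model is wrong. They showed that raising the reward of one arm can force linear regret on any algorithm that is efficient on linear instances. They therefore set sparse deviations aside and designed a test for large non-sparse ones. They left open other deviation structures, and lower bounds for given feature sets.

Most later work measures misspecification by the largest deviation $\varepsilon$ and obtains regret of order $\sqrt{dT}+\varepsilon\sqrt d\,T$. This treats a catalogue with one badly described item like a catalogue in which every item is badly described. Yet the impossibility result uses a very particular perturbation: the perturbed arm is the best arm, and the model underrates it.

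This leaves three questions. (a) What do the deviations of all the other arms cost, as a function of their number and size? (b) Can this cost be attained without knowing them? (c) How does it depend on the features?

| Deviation $\epsilon$ | Bound through $\Vert\epsilon\Vert_\infty$ | Minimax regret (this paper) |
|---|---|---|
| At most $\varepsilon$ on every arm | $\sqrt{dT}+\varepsilon\sqrt d\,T$ | the same |
| Arbitrary on $k$ arms | linear in $T$ | $\sqrt{d(k+1)T}$ |
| $\Vert\epsilon\Vert_2\le\rho$ | linear in $T$ | $\sqrt{dT}+d^{1/4}\rho^{1/2}T^{3/4}$ |
| $\Vert\epsilon\Vert_p\le\rho$, $1\le p<\infty$ | linear in $T$ | $\sqrt{dT}+(d^{\max(1,p/2)}\rho^pT^{p+1})^{1/(p+2)}$ |

*Table 1: Regret for worst-case features when the best arm is not underrated. Logarithms are omitted, and every entry is capped at $\min\{T,\sqrt{NT}\}$.*

**Overview of results.**

1. We prove a lower bound for every *deviation profile*, meaning every bound on the sorted deviations (Theorem 1). It quantifies the conflict between robustness and performance on linear instances.
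2. We give one algorithm that matches this bound for all profiles simultaneously (Theorem 2). This yields a formula for the minimax regret (Corollary 1). Both the one-arm impossibility result and the $\varepsilon\sqrt d\,T$ rate are special cases.
3. For changing arm sets we obtain the same rates, with an additional $d\sqrt T$ and no dependence on $N$ (Theorem 3).
4. We determine the minimax regret under sparse deviation for a typical Gaussian feature set (Theorem 4).

**Related work.** The rate $\sqrt{dT}+\varepsilon\sqrt d\,T$ is due to Lattimore, Szepesvári and Weisz (2020). Their lower bound uses the nearly orthogonal features of Du et al. (2020), as does ours. Foster et al. (2020) adapt to unknown $\varepsilon$ with changing arm sets. Maran and Szepesvári (2026) reduce the amplification of $\varepsilon$ for structured kernels.

Sublinear regret is known when deviations are small relative to reward gaps (Liu, Yin and Wang 2023; Zhang et al. 2023; Liu et al. 2024), and under geometric conditions on the instance (Gopalan, Maillard and Zaki 2016; Banerjee and Gopalan 2023). These conditions do not allow even one arm to be perturbed arbitrarily. Corruption bounds (Bogunovic et al. 2021; Liu et al. 2024) charge for every corrupted round, however few arms are involved. Dong and Yang (2023) study sparsity of the parameter rather than of the deviation.

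We borrow several tools. The trade-off argument follows Lattimore (2015), and our term $NT/B$ is the known price of combining a linear and an unstructured learner (Pacchiano et al. 2020). Volumetric spanners are due to Hazan and Karnin (2016); see Bhaskara, Mahabadi and Vakilian (2023) for the exchange argument. Peeling disjoint spanning sets to tolerate faults goes back to Nagamochi and Ibaraki (1992). Discarding uninformative samples is used by Zhang et al. (2023). Theorem 4 uses a decoder in the style of Candès and Randall (2008), and moment matching of the kind used for sparse shifts by Carpentier et al. (2021).

## 2 Setup & Preliminaries

Arm $i\in[N]$ has a known feature $x_i\in\mathbb R^d$ and an unknown mean $\mu_i\in[-1,1]$. Rewards have independent, centered, 1-sub-Gaussian noise. Lower bounds use standard Gaussian noise. With $\mu^*=\max_i\mu_i$, the regret is
$$R_T=\mathbb E\sum_{t\le T}(\mu^*-\mu_{A_t}).$$
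We assume $2\le d\le N$ and $T\ge2$, and write $L=\log(NT)$. The letters $c,C$ denote positive universal constants, and $n_i$ counts the pulls of arm $i$.

For $\theta\in\mathbb R^d$, put $v_i=\langle x_i,\theta\rangle$ and $\epsilon_i=\mu_i-v_i$. An instance is *linear* if $\epsilon=0$ for some $\theta$.

**Definition 1 (Deviation profile).** A profile is a sequence $e_1\ge e_2\ge\cdots$ in $[0,\infty]$ with $e_j=0$ for $j>N$. The vector $\epsilon$ *obeys* $e$ if its $j$-th largest absolute entry is at most $e_j$ for all $j$. For $0\le\gamma\le e_1$, the class $\mathcal M(e,\gamma)$ contains the instances for which, for some $\theta$, $\epsilon$ obeys $e$ and some optimal arm $a$ has $\epsilon_a\le\gamma$.

Taking $\gamma=e_1$ places no extra condition on the best arm. Taking $\gamma=0$ says that the model does not underrate it.

A profile enters our bounds through the quantities
$$\phi_s=\Big(\frac1s\sum_{j=s}^{ds}e_j^2\Big)^{1/2},\qquad s=1,2,\dots$$
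Thus $\phi_s$ ignores the $s-1$ largest deviations. For $B>0$ define
$$\psi(B)=\min\Big\{1,\ \frac NB,\ \gamma+\min_{s\ge1}\Big(\frac{ds}B+\phi_s\Big)\Big\}.$$
We also use $\mu^\circ=\max_i\min\{\mu_i,v_i\}$, the largest reward that is both predicted and delivered. On $\mathcal M(e,\gamma)$ we have $\mu^*-\mu^\circ\le\gamma$.

## 3 Lower Bound for Linear Bandit Algorithms under a Deviation Profile

**Theorem 1.** *For every $N,d,T,e,\gamma$ and $B>0$, there is a feature set with the following property. Any algorithm with regret at most $B$ on all linear instances has regret at least $cT\psi(B)/L$ on some instance of $\mathcal M(e,\gamma)$.*

Complete proofs of all results are in the appendix.

**Proof sketch.** Split the feature space into about $d/u$ subspaces of dimension $u$, and place $us$ nearly orthogonal features in each. A linear function that raises one arm by $h$ moves fewer than $us$ others, each by about $h/\sqrt u$. For a suitable $u$, the deviation can cancel these movements for $h$ up to roughly $\phi_s$. The raised arm is itself unperturbed, but it can be found only by searching among order $ds$ candidates.

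## 4 A Linear Bandit Algorithm Robust to Every Deviation Profile

The algorithm takes one parameter, the budget $B\ge\sqrt{dT}$ for regret on linear instances. It maintains an active set $\mathcal A_\ell$, an incumbent arm, and a lower confidence bound $\lambda_\ell$ on the incumbent's mean. Put $w_n=\sqrt{8L/n}$. Phase $\ell$ uses
$$\delta_\ell=2^{-\ell},\qquad s_\ell=\lfloor B\delta_\ell/d\rfloor,\qquad m_\ell=\lceil8L/\delta_\ell^2\rceil .$$

To *probe* an arm in phase $\ell$, pull it up to $m_\ell$ times. *Abandon* the probe after $n$ pulls if their average is below $\lambda_{\ell-1}-9\delta_\ell-w_n$. In either case, let $y_i$ be the final average.

### Step 1: Peeling of disjoint spanners

A subset $S$ of a set of arms is a *spanner* if every other arm $a$ of the set has a representation $x_a=\sum_{i\in S}c_ix_i$ with $\|c\|_2\le1$. Every set of more than $2d$ arms has a spanner of size $2d$ (Lemma 1).

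Remove such a spanner from $\mathcal A_\ell$, then a spanner of what remains, and so on, until $4s_\ell+1$ *blocks* have been removed. If at most $2d$ arms remain when a block is due, they form the last block. Let $\mathcal R$ be the set of arms left over.

### Step 2: Median scores

Probe every arm in the blocks and give it the score $z_i=y_i$. For $a\in\mathcal R$, each block supplies a prediction $\sum_ic_iy_i$ from its representation of $x_a$. Let $z_a$ be the median of these predictions.

### Step 3: Verification and elimination

An arm with a high score may be perturbed downwards, so only direct measurements may raise $\lambda$. Probe the $2s_\ell+1$ highest-scoring arms of $\mathcal R$, or all of them if there are fewer. Then set
$$\lambda_\ell=\max\Big\{\lambda_{\ell-1},\ \max_{i\text{ probed}}y_i-\delta_\ell\Big\},\qquad
\mathcal A_{\ell+1}=\{i\in\mathcal A_\ell:z_i\ge\lambda_\ell-2\delta_\ell\}.$$
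If $\lambda_\ell>\lambda_{\ell-1}$, the maximizing arm becomes the incumbent.

> **Algorithm 1: Peel and Verify**
> 1. Set $\mathcal A_1=[N]$ and $\lambda_0=-1$. Choose any incumbent.
> 2. For $\ell=1,2,\dots$, while $\delta_\ell\ge B/T$, perform Steps 1–3.
> 3. Play the incumbent in all remaining rounds.
>
> Stop whenever $T$ pulls have been made.

## 5 Regret Analysis

**Theorem 2.** *Let $B\ge\sqrt{dT}$. For every feature set, every $\mu$ and $\theta$, and every profile obeyed by $\epsilon$, Algorithm 1 satisfies*
$$R_T\le CBL^2+T\min\Big\{\frac{CN}B,\ \ \mu^*-\mu^\circ+C\min_{s\ge1}\Big(\frac{ds}B+\phi_s\Big)\Big\}.$$
*In particular, $R_T\le CBL^2$ on linear instances, and $R_T\le CBL^2+CT\psi(B)$ on every class $\mathcal M(e,\gamma)$.*

**Corollary 1 (Minimax regret).** *Let*
$$\mathfrak R=\min\Big\{T,\ \sqrt{NT},\ \gamma T+\min_{s\ge1}\big(\sqrt{dsT}+T\phi_s\big)\Big\}.$$
*The minimax regret over $\mathcal M(e,\gamma)$, maximized over feature sets, lies between $c\mathfrak R/L$ and $CL^2\mathfrak R$. The rates in Table 1 follow.*

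**Implication.** Up to logarithms, $T\psi(B)$ is the best regret compatible with a budget $B$ on linear instances, whenever it exceeds $B$.

For $k$ arbitrary deviations and $\gamma=0$, the trade-off is $B+d(k+1)T/B$, up to the caps. With $B=d\sqrt T$, the usual guarantee of OFUL, the algorithm tolerates $d$ arbitrarily perturbed arms at no extra cost. Insisting on $B=\sqrt{dT}$ raises the cost of $k$ perturbed arms from $\sqrt{dkT}$ to $k\sqrt{dT}$. Adaptation to $k$ therefore has an unavoidable price.

## 6 Combining OFUL and UCB under Changing Arm Sets

Now suppose that only a set $\mathcal D_t\subseteq[N]$ is available in round $t$, chosen by an adversary who sees the past. In this section assume $\|x_i\|_2\le1$ and $\|\theta\|_2\le1$. Put $L_0=\log(2T)$ and $\mu_t^\circ=\max_{i\in\mathcal D_t}\min\{\mu_i,v_i\}$.

The algorithm has parameters $s$ and $\Delta$, and sets $K=C_0L_0(d+s)$ for a large constant $C_0$. It *admits* only some observations to a ridge regression. With sums over admitted observations, define
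$$V=I+\sum xx^\top,\qquad\hat\theta=V^{-1}\sum xY,\qquad\omega_i=\sqrt K\,\|x_i\|_{V^{-1}}.$$
Let $\hat\mu_i$ be the average of all $n_i$ rewards of arm $i$ so far, and let $r_i=\sqrt{8L_0/n_i}$. Before the first pull, $\hat\mu_i=0$ and $r_i=\infty$. Let $n_i'$ count the admitted rewards of arm $i$.

> **Algorithm 2**
> 1. Play the arm $i\in\mathcal D_t$ that maximizes $\min\{\langle x_i,\hat\theta\rangle+\omega_i,\ \hat\mu_i+r_i\}$.
> 2. Admit the observation if, before the pull,
>    (a) $\omega_i>\Delta$,
>    (b) $n_i'\omega_i^2\le1$, and
>    (c) $|\hat\mu_i-\langle x_i,\hat\theta\rangle|\le r_i+2\omega_i$.

The index is the smaller of an OFUL index (Abbasi-Yadkori, Pál and Szepesvári 2011) and a UCB index (Auer, Cesa-Bianchi and Fischer 2002). Condition (b) lets an arm contribute only as much precision as the regression can check.

**Theorem 3.** *If $\epsilon$ obeys $e$, $\Delta\in(0,1]$ and $\Delta\ge8\sqrt{L_0}\,\phi_s$, then Algorithm 2 satisfies*
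$$\mathbb E\sum_{t\le T}(\mu_t^\circ-\mu_{A_t})\le CL_0^{3/2}\sqrt{d(d+s)T}+3\Delta T.$$

When $N$ is unrestricted, the term $d\sqrt T$ is necessary even for linear instances (Lattimore and Szepesvári 2020, Chapter 24).

## 7 Sparse Deviation with Gaussian Features

The features in Theorem 1 are chosen to be difficult. Features in general position might seem much easier. Without noise, $d+2k$ evaluations determine $\theta$ despite $k$ errors, which suggests regret $\sqrt{(d+k)T}$. This guess is false.

Let $\mathcal M_k$ be the class $\mathcal M(e,0)$ with $e_j=\infty$ for $j\le k$ and $e_j=0$ otherwise.

**Theorem 4.** *Let $CL\le d\le N\le T$ and $0\le k\le N$. Draw the features independently from $\mathcal N(0,I_d/d)$. With probability at least $1-C/N$, the minimax regret over $\mathcal M_k$ for the drawn features is, up to a factor $(CL)^C$,*
$$\sqrt{T\min\{N,D\}},\qquad D=d+k+\frac{d^2k^2}{N^2}.$$

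For example, take $N=d^{3/2}$ and $k=d^{5/4}$. Only a $d^{-1/4}$ fraction of the arms is perturbed, yet no algorithm improves on $\sqrt{NT}$ by more than logarithmic factors.

**Proof sketch.** A perturbation of size about $\sqrt{d/T}$ at one arm cannot be told apart from a small change in $\theta$. We use this to show that an adaptive learner sees only the low moments of independent perturbations of that size. Perturbing a $k/N$ fraction of the arms can then mask a shift of $(k/N)\sqrt{d/T}$ at every arm. This conceals a best arm that is $\sqrt d$ times higher still.

## 8 Conclusion and Future Work

We determined the cost of every deviation profile, together with the price of not knowing it. Sparse deviations cause linear regret only by underrating the best arm.

The bounds match only up to logarithmic factors. Theorem 4 treats Gaussian features, and we do not have a formula for every fixed feature set. The decoder in its proof uses exhaustive search. It also remains to obtain the full adaptivity of Theorem 2 for changing arm sets.

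## Appendix

The lower bounds use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the divergence identity for the history of a Gaussian bandit (Lattimore and Szepesvári 2020, Lemma 15.1):
$$\mathrm{KL}(\mathbb P_\mu\,\|\,\mathbb P_{\mu'})=\tfrac12\sum_i\mathbb E_\mu[n_i](\mu_i-\mu_i')^2.\tag{1}$$

### Proof of Theorem 1

Write $\psi=\psi(B)$ and $h=\psi/(C_1L)$, where $C_1$ is a large constant. Give arm $N$ the last coordinate vector as its feature. Arms $1,\dots,M$, called candidates, receive features in the first $d-1$ coordinates. All other features are zero.

Let $\mu^0$ be the linear instance in which arm $N$ has mean $h/2$ and all other means are zero. Let $\mu^a$ be obtained from $\mu^0$ by raising candidate $a$ to $h$.

**Construction.** We arrange that $M\ge B\psi/32$ and that every $\mu^a$ lies in $\mathcal M(e,\gamma)$.

If $\gamma\ge\psi/2$, take $M=N-1\ge B\psi/2$ candidates with zero features. The only deviation of $\mu^a$ is then $h\le\gamma\le e_1$.

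Otherwise, $ds/B+\phi_s\ge\psi/2$ for every $s\ge1$. Set $s=\lfloor B\psi/(4d)\rfloor$. If $s=0$, take $M=d-1\ge B\psi/8$ orthonormal features, so that every $\mu^a$ is linear.

If $s\ge1$, then $\phi_s\ge\psi/4$ and $B\psi/8\le ds\le N/4$. Grouping the indices into intervals $[us,2us)$ gives
$$\phi_s^2\le\sum_{u\in\{1,2,4,\dots\},\ u\le d}u\,e_{us}^2.$$
Take the largest term, and replace its index $u$ by $\min\{u,d-1\}\ge u/2$. This gives $1\le u\le d-1$ with $u\,e_{us}^2\ge c\psi^2/L$.

In each of $\lfloor(d-1)/u\rfloor$ orthogonal subspaces of dimension $u$, choose $us$ unit vectors whose pairwise inner products are at most $2\sqrt{L/u}$ in absolute value. Normalized random sign vectors achieve this with positive probability, because each pair fails with probability at most $2N^{-2}$. The number of candidates satisfies $ds/4\le M\le ds$, as required.

For $\mu^a$, take $\theta=hx_a+(h/2)x_N$. The deviation vanishes at $a$ and is supported on fewer than $us$ arms. Its entries have magnitude at most $2h\sqrt{L/u}\le e_{us}$. Hence $\mu^a\in\mathcal M(e,0)$.

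**Change of measure.** The regret on $\mu^0$ is at most $B$, so some candidate has $\mathbb E_0n_a\le2B/(hM)$. By (1), $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le Bh/M\le1/2$. Therefore
$$R_T(\mu^0)+R_T(\mu^a)\ge\frac{hT}4\Big(\mathbb P_0(n_a>T/2)+\mathbb P_a(n_a\le T/2)\Big)\ge\frac{hT}8.$$
Both instances belong to $\mathcal M(e,\gamma)$. ∎

### Auxiliary Lemmas for Theorem 2

**Lemma 1.** *Every set of more than $2d$ arms has a spanner of size $2d$.*

*Proof.* Work in the span of the features, of dimension $r\le d$. The case $r=0$ is trivial. Let $G_S=\sum_{i\in S}x_ix_i^\top$, and choose $S$ of size $2d$ maximizing $\det G_S$. The maximum is positive.

For $a\notin S$, put $S'=S\cup\{a\}$ and $c_i=x_i^\top G_S^{-1}x_a$. Then $x_a=\sum_{i\in S}c_ix_i$ and $\det G_{S'}=(1+\|c\|_2^2)\det G_S$. By maximality,
$$(2d+1)\det G_S\ge\sum_{i\in S'}\det G_{S'\setminus\{i\}}=\det G_{S'}\sum_{i\in S'}(1-x_i^\top G_{S'}^{-1}x_i)=(2d+1-r)\det G_{S'}.$$
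Hence $1+\|c\|_2^2\le2$. ∎

**Lemma 2.** *Let $\epsilon$ obey $e$. Then $e_j^2\le2\phi_s^2/d$ for $j\ge ds$. Moreover, among any disjoint sets of at most $2d$ arms each, at most $2s$ sets $S$ have $\|\epsilon_S\|_2>3\phi_s$.*

*Proof.* Assume $\phi_s<\infty$. The first claim follows from $(d-1)s\,e_{ds}^2\le s\phi_s^2$.

Rank the arms by $|\epsilon_i|$. Fewer than $s$ sets contain an arm of rank below $s$. The arms of ranks $s,\dots,ds$ have total squared deviation at most $s\phi_s^2$, so they contribute more than $\phi_s^2$ to at most $s$ sets. Every other set has $\|\epsilon_S\|_2^2\le\phi_s^2+2d\cdot2\phi_s^2/d=5\phi_s^2$. ∎

### Proof of Theorem 2

**A good event.** At the start of each phase, draw a fresh noise sequence for every arm. Let $\bar\eta_{i,n}$ be the average of its first $n$ terms. Consider the event that, in every phase:

- $|\bar\eta_{i,n}|\le w_n$ for all $i$ and all $n\le T$;
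- $|\sum_ic_i\bar\eta_{i,m_\ell}|\le\delta_\ell$ for every representation used in Step 2.

The representations are fixed before this noise is drawn. Each inequality therefore fails with probability at most $2(NT)^{-4}$, and the event fails with probability at most $4(NT)^{-2}$. Its failure adds $O(1)$ to the regret, so we assume that it holds.

An arm with $\mu_i\ge\lambda_{\ell-1}-9\delta_\ell$ is then never abandoned. A probe that is not abandoned has $|y_i-\mu_i|\le\delta_\ell$. An abandoned probe cannot raise $\lambda$. Consequently, the incumbent's mean is always at least the current $\lambda$.

**Cost of a phase.** Let $g=\lambda_{\ell-1}-\mu_i\le2$. A probe has at most $m_\ell$ pulls. If $g>18\delta_\ell$, it is abandoned once $2w_n\le g/2$, and so has at most $128L/g^2+1$ pulls. In both cases,
$$g\cdot(\text{number of pulls in the probe})\le CL/\delta_\ell.\tag{2}$$
Since $\delta_\ell\ge B/T\ge d/B$, we have $s_\ell\ge1$. The phase contains at most
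$$2d(4s_\ell+1)+2s_\ell+1\le12B\delta_\ell$$
probes. It therefore lasts at most $CBL/\delta_\ell$ rounds, and the sum of $\lambda_{\ell-1}-\mu_{A_t}$ over it is at most $CBL$. None of this assumes anything about the deviations.

**Progress.** Fix $\theta$ and $s$, and let $a^\circ$ attain $\mu^\circ$. Put $\Delta=\max\{ds/B,\ 3\phi_s,\ B/T\}$. We show that after every completed phase with $\delta_\ell\ge\Delta$:

- (I1) either $a^\circ\in\mathcal A_{\ell+1}$ or $\lambda_\ell\ge\mu^\circ$;
- (I2) $\max\{\mu_i,v_i\}\ge\lambda_\ell-4\delta_\ell$ for every $i\in\mathcal A_{\ell+1}$;
- (I3) $\lambda_\ell\ge\mu^\circ-7\delta_\ell$.

These hold for $\ell=0$, with $\delta_0=1$. Assume them for $\ell-1$, and write $\delta=\delta_\ell$. Note that $s_\ell\ge s$.

By Lemma 2, all but $2s$ blocks have $\|\epsilon_S\|_2\le\delta$. By (I2), every arm in such a block has $\mu_i\ge\lambda_{\ell-1}-9\delta$, so it is not abandoned. The block's prediction for $a\in\mathcal R$ thus differs from $v_a$ by at most $\|c\|_2\|\epsilon_S\|_2+\delta\le2\delta$. If $\mathcal R$ is nonempty, there are $4s_\ell+1$ blocks, and these accurate blocks form a majority. Applying Lemma 2 also to singletons, we obtain
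$$|z_a-v_a|\le2\delta\ \text{ for all }a\in\mathcal R,\qquad\#\{i:|\epsilon_i|>\delta\}\le2s.\tag{3}$$

A surviving arm of $\mathcal R$ has $v_i\ge\lambda_\ell-4\delta$. A surviving arm outside $\mathcal R$ was not abandoned, so it has $\mu_i\ge\lambda_\ell-3\delta$. This proves (I2).

For (I1) and (I3), we may assume $\lambda_\ell<\mu^\circ$. Then $a^\circ\in\mathcal A_\ell$, and it is not abandoned if probed. Hence $z_{a^\circ}\ge\mu^\circ-2\delta$, which proves (I1).

If $a^\circ$ is probed, then $\lambda_\ell\ge\mu^\circ-2\delta$. Otherwise, Step 3 probes at least $2s+1$ arms with scores at least $z_{a^\circ}$. By (3), one of them has mean at least $\mu^\circ-5\delta$. It is not abandoned, so $\lambda_\ell\ge\mu^\circ-7\delta$. This proves (I3).

**Summation.** In each round, write
$$\mu^\circ-\mu_{A_t}=(\mu^\circ-\lambda)+(\lambda-\mu_{A_t}),$$
where $\lambda$ is the current level. There are $O(L)$ phases. The second terms sum to at most $CBL^2$ over the phases, and they are nonpositive afterwards.

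Let $\ell^*$ be the last phase with $\delta_\ell\ge\Delta$, or zero if there is none. Then $\delta_{\ell^*}<2\Delta$. By (I3), the first terms sum to at most $14\delta_\ell\cdot CBL/\delta_\ell$ in each phase $\ell\le\ell^*$. In every later round, the first term is at most $14\Delta$. Thus
$$R_T\le T(\mu^*-\mu^\circ)+CBL^2+14T\Delta.$$

Finally, while $\delta_\ell\ge N/B$, the blocks exhaust $\mathcal A_\ell$. An optimal arm is then probed and retained, and $\lambda_\ell\ge\mu^*-2\delta_\ell$. The same summation, with $\mu^*$ in place of $\mu^\circ$ and $\Delta=\max\{N/B,B/T\}$, gives $R_T\le CBL^2+CTN/B$. ∎

### Proof of Corollary 1

For the upper bound, apply Theorem 2 with $B=\sqrt{dsT}$ or $B=\sqrt{NT}$, or use $R_T\le2T$.

For the lower bound, apply Theorem 1 with $B=\mathfrak R$. For every $s$, either $T(\gamma+\phi_s)\ge B/2$ or $dsT/B\ge B/4$. Also $T\ge B$ and $NT/B\ge B$. Hence $T\psi(B)\ge B/4$. Every algorithm therefore either exceeds $B$ on a linear instance or has regret at least $cB/L$ on some instance of the class.

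The first two rows of Table 1 follow by substitution. For the others, put $\bar\rho=\rho\,d^{\max\{0,\,1/2-1/p\}}$. If $\|e\|_p\le\rho$, then $\phi_s\le\bar\rho s^{-1/p}$. For $p\le2$ this follows from $\sum_{j\ge s}e_j^2\le e_s^{2-p}\rho^p$ and $e_s\le\rho s^{-1/p}$. For $p\ge2$ it follows from Hölder's inequality.

Conversely, let $s_0\le N/d$. Take the flat profile of norm $\rho$ on $2s_0$ arms if $p\le2$, and on $ds_0$ arms if $p>2$. It has $\phi_s\ge\bar\rho s_0^{-1/p}/2$ for all $s\le s_0$. Balancing $\sqrt{ds_0T}$ against $T\bar\rho s_0^{-1/p}$ gives the stated rates. ∎

### Proof of Theorem 3

Admission is decided before the reward is seen. Theorem 1 and Lemma 11 of Abbasi-Yadkori, Pál and Szepesvári (2011) therefore give
$$\Big\|\sum_{\text{admitted}}\eta x\Big\|_{V^{-1}}\le\sqrt{3dL_0},\qquad\sum_{\text{admitted}}\omega^2\le2KdL_0.\tag{4}$$
Here $\eta$ is the noise, and $\omega$ is the width just before admission. The first bound holds at all times with probability at least $1-1/T$. The second is deterministic.

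At most $T$ distinct arms are played. A union bound over them, in order of first appearance, shows that $|\hat\mu_i-\mu_i|\le r_i$ throughout with probability at least $1-1/T$. Assume both events, since their failure contributes $O(1)$.

**Validity of the widths.** We prove $\|\hat\theta-\theta\|_V\le\sqrt K$ by induction over admissions. It holds initially. Suppose that it has held so far and that an observation of arm $i$ is admitted.

If $n_i'\ge1$, conditions (b) and (c) imply
$$|\epsilon_i|\le2r_i+3\omega_i\le C\sqrt{L_0/n_i'}.$$
If $n_i'=0$, we use $|\epsilon_i|\le2$. Thus, after the admission, every arm satisfies $n_i'\epsilon_i^2\le CL_0$.

Conditions (a) and (b) give $n_i'\le2/\Delta^2$. Condition (a) and (4) give $\sum_in_i'\le2KdL_0/\Delta^2$. Split the arms into ranks below $s$, from $s$ to $ds$, and above $ds$. By Lemma 2,
$$\sum_in_i'\epsilon_i^2\le CL_0s+\frac{2s\phi_s^2}{\Delta^2}+\frac{2\phi_s^2}d\cdot\frac{2KdL_0}{\Delta^2}\le\frac K4,$$
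provided $C_0$ is large. Since $V\succeq\sum xx^\top$, we have $\|\sum\epsilon x\|_{V^{-1}}^2\le\sum_in_i'\epsilon_i^2$. Hence
$$\|\hat\theta-\theta\|_V\le1+\sqrt{3dL_0}+\sqrt K/2\le\sqrt K.$$

**Regret.** Every index is now at least $\min\{v_i,\mu_i\}$. The played arm $i$ therefore satisfies
$$\mu_t^\circ-\mu_i\le\min\{2\omega_i+|\epsilon_i|,\ 2r_i,\ 2\}.$$

Call an arm *exceptional* if $|\epsilon_i|>\Delta$ or if it ever violates (b). By Lemma 2, at most $2s$ arms are of the first kind. Widths never increase, so an arm of the second kind has contributed more than $1$ to the second sum in (4). There are thus at most $J=2s+2KdL_0$ exceptional arms. Summing $\min\{2r_i,2\}$ over their pulls gives at most $C\sqrt{L_0JT}$.

For any other arm, (b) always holds and (a) implies (c). Each of its pulls is therefore admitted or has $\omega_i\le\Delta$. By (4) and the Cauchy–Schwarz inequality, these pulls cost at most $3\Delta T+2\sqrt{2KdL_0T}$. Adding the two bounds proves the theorem. ∎

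### Auxiliary Lemmas for Theorem 4

**Lemma 3.** *Let $q\ge1$ be an integer, $\alpha\in(0,1]$ and $b>0$. There are probability measures $\nu_r$ on $[-b,b]$, indexed by $|r|\le\alpha b/(3q^4)$, that share their first $q$ moments and satisfy $\nu_r(\{r\})\ge1-\alpha$.*

*Proof.* Rescale so that $b=1$. Let $P_j$ be the Legendre polynomials and $U$ the uniform law on $[-1,1]$. Define $\nu_r$ to have mass $1-\alpha$ at $r$, together with the following density with respect to $U$:
$$\alpha+(1-\alpha)\sum_{j=1}^q(2j+1)\big(P_j(0)-P_j(r)\big)P_j(u).$$
Since $|P_j|\le1$ and $|P_j'|\le j^2$ on $[-1,1]$, the sum has magnitude at most $3q^4|r|\le\alpha$. The density is therefore nonnegative. By orthogonality, the total mass is one, and $\int P_j\,d\nu_r=(1-\alpha)P_j(0)$ for $1\le j\le q$. ∎

Write $\bar x_i=x_i/\|x_i\|_2^2$, and consider the condition
$$\tfrac12\le\|x_i\|_2\le2,\qquad|\langle x_j,\bar x_i\rangle|\le\kappa\quad(j\ne i).\tag{5}$$

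**Lemma 4.** *Assume (5), and let $\sigma=5b\le1/(\kappa\sqrt T)$. Let $\mu_i=\langle x_i,\theta_0\rangle+u_i$, where $\theta_0\sim\mathcal N(0,\sigma^2I)$ and $u_1,\dots,u_N$ are all independent. Suppose that the law of one coordinate $u_i$ is supported on $[-b,b]$. Replace it by another law on $[-b,b]$ with the same first $q$ moments. Then the law of the history of any algorithm changes by at most $2^{1-q}$ in total variation.*

*Proof.* Condition on the other coordinates of $u$, and put $\theta'=\theta_0+u_i\bar x_i$. Given $u_i=z$, we have $\theta'\sim\mathcal N(z\bar x_i,\sigma^2I)$ and
$$\mu_i=\langle x_i,\theta'\rangle,\qquad\mu_j=\langle x_j,\theta'\rangle+u_j-z\langle x_j,\bar x_i\rangle\quad(j\ne i).$$
The joint law of $\theta'$ and the history thus has likelihood ratio $\Lambda(z)=\exp(zZ-z^2Q/2)$ relative to $z=0$. The statistics $Z$ and $Q$ do not depend on $z$, and
$$Q=\frac{\|\bar x_i\|_2^2}{\sigma^2}+\sum_{t:A_t\ne i}\langle x_{A_t},\bar x_i\rangle^2\le\frac5{\sigma^2}=\frac1{5b^2}.$$

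Expand $\Lambda(z)=\sum_jG_jz^j$. For complex $z$ with $|z|=2b$,
$$|\Lambda(z)|=\Lambda(\operatorname{Re}z)\,e^{(\operatorname{Im}z)^2Q/2}\le2\Lambda(\operatorname{Re}z).$$
Since $\mathbb E_0\Lambda(\operatorname{Re}z)=1$, Cauchy's integral formula gives $\mathbb E_0|G_j|\le2(2b)^{-j}$.

The $j$-th moments of the two laws agree for $j\le q$, and otherwise differ by at most $2b^j$. The total variation distance is therefore at most $\sum_{j>q}b^j\,\mathbb E_0|G_j|\le2^{1-q}$. Discarding $\theta'$ cannot increase it. ∎

### Proof of Theorem 4

Let $\bar\Phi$ be the standard Gaussian tail. We use the standard bounds
$$\bar\Phi(x)\le e^{-x^2/2}\quad(x\ge0),\qquad-(\log\bar\Phi)'(x)\le\max\{x,0\}+1.\tag{6}$$
Gaussian concentration shows that (5) holds with $\kappa=6\sqrt{L/d}\le1/2$, except with probability $C/N$.

#### Lower bound

We treat the three terms of $D$ separately. Each time we use the following observation. If a reference law has $\mathbb E_0n_a\le T/8$ and is within total variation $1/4$ of an alternative, then $n_a\le T/2$ with probability at least $1/2$ under the alternative.

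**The term $d$.** Under the zero instance, choose $a$ with $\mathbb E_0n_a\le T/N$. Take $\theta=h\bar x_a$ with $h=1/(10\kappa\sqrt T)$. By (1), the divergence is at most $Th^2(1/N+\kappa^2)/2\le1/100$. Every other arm has gap at least $h/2$. The regret is therefore at least $c\sqrt{dT/L}$.

**The term $k$.** We may assume $k\ge d\ge CL$. The variables $g_i=\sqrt d\,x_{i1}$ are independent standard Gaussians. Choose $t$ with $\bar\Phi(t)=k/(2N)$. By (6), $0\le t\le\sqrt{2L}$ and $\bar\Phi(t+L^{-1/2})\ge ck/N$. Except with probability $C/N$, at most $k$ of the $g_i$ exceed $t$, at least $ck$ exceed $t+L^{-1/2}$, and all satisfy $|g_i|\le3\sqrt L$.

Put $h=c'\sqrt{k/T}$ for a small constant $c'$. Let $v_i=hg_i/(3\sqrt L)$, and use the reference means $h\min\{g_i,t\}/(3\sqrt L)$. Some arm $a$ with $g_a>t+L^{-1/2}$ has $\mathbb E_0n_a\le T/(ck)$. Restore its mean to $v_a$, an increase of at most $h$.

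The resulting instance lies in $\mathcal M_k$, and every other arm has gap at least $h/(3L)$. The divergence is at most $1/100$. The regret is therefore at least $c\sqrt{kT}/L$.

**The term $d^2k^2/N^2$.** Set $\alpha=k/(20N)$ and $q=\lceil\log_2(20N)\rceil$. We may assume $\alpha\ge400q^4\kappa\sqrt L$, since otherwise $d^2k^2/N^2\le CL^{10}d$. Define
$$h=\min\Big\{\frac1{10}\sqrt{\frac NT},\ \frac{\alpha}{15q^4\kappa^2\sqrt T}\Big\},\qquad b=\frac{3q^4\kappa h}\alpha,\qquad\sigma=5b.$$
These parameters satisfy the hypothesis of Lemma 4. Consider three priors of the form used there:

- Under $\Pi_0$, every $u_i$ has law $\nu_0$.
- Under $\Pi_a'$, $u_a=h$ and every other $u_i$ has law $\nu_0$.
- Under $\Pi_a$, $u_a=h$ and every other $u_i$ has law $\nu_{r_i}$, where $r_i=h\langle x_i,\bar x_a\rangle$.

The last prior is well defined because $|r_i|\le\kappa h=\alpha b/(3q^4)$.

Choose $a$ with $\mathbb E_{\Pi_0}n_a\le T/N$. By (1), convexity and $b\le h$, the divergence between the histories under $\Pi_0$ and $\Pi_a'$ is at most $2h^2T/N\le1/50$. Applying Lemma 4 to one coordinate at a time, the histories under $\Pi_a'$ and $\Pi_a$ are within total variation $N2^{1-q}\le1/10$. Hence $n_a\le T/2$ with probability at least $1/2$ under $\Pi_a$.

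Under $\Pi_a$, take $\theta=\theta_0+h\bar x_a$. Then $\epsilon_a=0$, and every other $\epsilon_i=u_i-r_i$ vanishes with probability at least $1-\alpha$. By Markov's inequality, at most $k$ arms are perturbed with probability at least $0.95$. With probability at least $0.95$ we also have
$$\max_i|\langle x_i,\theta_0\rangle|+b\le6\sigma\sqrt L+b\le h/4.$$
On both events the instance lies in $\mathcal M_k$, and every arm other than $a$ has gap at least $h/2$. These events and $\{n_a\le T/2\}$ hold together with probability at least $0.4$. Some instance of $\mathcal M_k$ therefore has regret at least
$$\frac{hT}{10}\ge c\min\Big\{\sqrt{NT},\ \frac{dk}{NL^5}\sqrt T\Big\}.$$

#### Upper bound

Theorem 2 gives regret $CL^2\sqrt{NT}$. We may thus assume $N\ge100d$ and $k\le cN$ for a small constant $c$. It suffices to attain $CL^4\sqrt{DT}$.

**A random panel.** The algorithm draws a uniformly random set $\mathcal P$ of $m=100d$ arms. Put $f=\lceil2km/N+2L\rceil$. For any fixed instance, the Chernoff bound shows that $\mathcal P$ contains at most $f$ perturbed arms, except with probability $(NT)^{-2}$.

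Let $X$ be the $m\times d$ matrix of panel features. Put $H=X(X^\top X)^{-1}X^\top$ and $c_a=X(X^\top X)^{-1}x_a$. With probability at least $1-(NT)^{-2}$ over the features and the panel:

1. all singular values of $X$ lie in $[8,12]$;
2. $g^\top Hg\le\|g\|_2^2/2$ for every $6f$-sparse vector $g$;
3. $\|c_a\|_2\le1$ and $\|c_a\|_\infty\le\sqrt{L/d}$ for all $a\notin\mathcal P$.

To see this, recall that the singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). This gives property 1.

It also bounds the norm of any fixed $6f$ rows of $X$ by $4$, except with probability $2e^{-2d}$. Since $f/d$ is at most a small constant, there are at most $e^d$ such sets of rows. Property 2 follows from $g^\top Hg\le\|X^\top g\|_2^2/64$.

For property 3, we have $\|c_a\|_2\le\|x_a\|_2/8$. Given $X$, each entry of $c_a$ is a centered Gaussian with variance at most $1/(64d)$.

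By Markov's inequality, outside a set of features of probability $1/N$, the panel has these properties with probability at least $1-1/T$.

We also use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). For some $A=CdL$, except with probability $1/N$, every halfspace of Gaussian measure $\pi$ that contains $J$ of the features satisfies
$$N\pi\le2J+A,\qquad J\le2N\pi+A.\tag{7}$$

**The algorithm.** Run the phases of Algorithm 1 while $\delta_\ell\ge\sqrt{D/T}$, with $s_\ell=k$ in Step 3. Replace Steps 1 and 2 as follows, writing $\delta=\delta_\ell$.

If $|\mathcal A_\ell|\le20(k+A)$, probe all active arms and set $\mathcal R=\emptyset$. Otherwise, probe $\mathcal A_\ell\cap\mathcal P$ and set $\mathcal R=\mathcal A_\ell\setminus\mathcal P$. The probed arms receive scores $z_i=y_i$.

To score $\mathcal R$ in the second case, put
$$n=\big\lceil2L(1+24f\sqrt{L/d})^2/\delta^2\big\rceil$$
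and make $2n$ *sweeps* with fresh samples. A sweep pulls the $m-f$ panel arms with the largest bounds $U_i=\min\{1,\hat\mu_i+w_{n_i}\}$. These bounds use only this phase's sweeps, and initially $U_i=1$.

Let $\tilde y_i$ be the average of the first $n$ sweep rewards of arm $i$, or zero if it has fewer. Find a $3f$-sparse vector $\hat o$ with $\|(I-H)(\tilde y-\hat o)\|_\infty\le w_n$, taking zero if none exists. Set $z_a=c_a^\top(\tilde y-\hat o)$.

**Accuracy.** In total $2nf$ pulls are skipped, so at most $2f$ arms have fewer than $n$ rewards. Hence $\tilde y=X\theta+\xi+o$, where $o$ is $3f$-sparse and $\xi_i$ is the average of $n$ noise variables drawn in advance.

Enlarge the good event of Theorem 2 to include the sweep confidence intervals, $\|(I-H)\xi\|_\infty\le w_n$, and $|c_a^\top\xi|\le w_n$ for all $a\notin\mathcal P$. It still fails with probability $O(1/T)$. On this event $o$ is feasible, and $g=o-\hat o$ satisfies
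$$\frac{\|g\|_1^2}{12f}\le\frac{\|g\|_2^2}2\le g^\top(I-H)g\le2w_n\|g\|_1.$$
It follows that
$$|z_a-v_a|=|c_a^\top(\xi+g)|\le w_n\big(1+24f\sqrt{L/d}\big)\le2\delta.$$
Thus (3) holds with $s=k$. The deduction of (I1)–(I3) from (3) applies unchanged, with $\mu^\circ=\mu^*$.

**Cost of the sweeps.** Put $\beta=\|\theta\|_2/\sqrt d$. We claim that, whenever sweeps are made,
$$\beta\le C\sqrt L\,\delta,\qquad\mu^*\le CL\delta.\tag{8}$$
If $\theta=0$, then $\mu^*\le0$ and the claim holds. Otherwise let $\tau=\mu^*-22\delta$. By (I2) and (I3) for the preceding phase, every unperturbed active arm has $v_i\ge\tau$. At most $k$ arms have $v_i>\mu^*$. Since $|\mathcal A_\ell|>20(k+A)$, (7) yields
$$N\bar\Phi(\tau/\beta)\ge9(k+A),\qquad N\bar\Phi(\mu^*/\beta)\le2k+A.$$
By (6), the first inequality gives $\tau/\beta\le\sqrt{2L}$. Together, the inequalities show that $\log\bar\Phi$ drops by at least $1$ between $\tau/\beta$ and $\mu^*/\beta$. If $\beta\ge22\delta$, then (6) implies $1\le(22\delta/\beta)(\sqrt{2L}+2)$. This bounds $\beta$ in either case, and $\mu^*\le22\delta+\sqrt{2L}\,\beta$ completes the proof of (8).

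The panel contains at least $m-f$ unperturbed arms. The sum of $U_i$ over the arms of a sweep is therefore at least $-\|X\theta\|_1\ge-2m\beta$. By (8), a sweep has regret at most $CmL\delta+\sum(U_i-\mu_i)$, where the sum is over the arms it pulls. Over one phase, these last sums total at most $Cm\sqrt{nL}\le Cmn\delta$.

Since $mn\le CL^3D/\delta^2$, the sweeps of a phase cost at most $CL^4D/\delta$. A sweep interrupted by the horizon costs at most $2m$.

**Summation.** Each phase has at most $CLD$ probes. By (2) and (I3), each probe has regret at most $CL/\delta$. Summing over $\delta\ge\sqrt{D/T}$ bounds the regret of all phases by $CL^4\sqrt{DT}$. By (I3), the final incumbent has gap at most $14\sqrt{D/T}$. This completes the proof. ∎
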